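# Non-Uniqueness for 2D Stokes and Navier–Stokes Equations with Variable Density and Viscosity under Steady Boundary Driving

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider planar incompressible flow with a transported density and a density-dependent viscosity. The viscosity law is smooth, has a nonvanishing derivative, and varies by a factor of at least ten. We construct a smooth bounded domain, a smooth tangential wall velocity, and a stationary flow of Frolov type with no body force. Its density is bounded above and away from zero. It is smooth except at one interior point, where the density is discontinuous and the velocity gradient is unbounded. With this flow as the initial state, the evolution problem has a continuum of finite energy weak solutions. This holds for both the Stokes and the Navier–Stokes equations. It also holds with the no-slip condition and a smooth time-independent force.

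## 1. Introduction

This paper concerns the following system in a bounded domain $\Omega\subset\mathbb R^2$ with smooth boundary $\Gamma$:

$$
\begin{cases}
\iota\,[\partial_t(\rho\mathbf u)+\operatorname{div}(\rho\mathbf u\otimes\mathbf u)]-\operatorname{div}[2\mu\mathbf D(\mathbf u)]+\nabla\pi=0,\\
\partial_t\rho+\mathbf u\cdot\nabla\rho=0,\qquad \operatorname{div}\mathbf u=0,\qquad \mu=\hat\mu(\rho).
\end{cases}\tag{1}
$$

Here $\mathbf u$ is the velocity, $\mathbf D(\mathbf u)$ its symmetric gradient, $\rho$ the density and $\pi$ the pressure. The value $\iota=1$ gives the Navier–Stokes equations, and $\iota=0$ gives the Stokes equations. The fluid is driven only by a time-independent wall velocity:

$$\mathbf u=\mathbf g\ \text{ on }\Gamma,\qquad \mathbf g\cdot\mathbf n=0,\qquad (\rho,\iota\mathbf u)|_{t=0}=(\rho_0,\iota\mathbf u_0).\tag{2}$$

We assume that $\rho_*>0$ and

$$\hat\mu\in C^\infty([\rho_*,\rho^*]),\qquad \hat\mu>0,\qquad \hat\mu'\ne0\text{ everywhere},\qquad \max\hat\mu\ge10\min\hat\mu.\tag{3}$$

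Frolov [1] constructed stationary flows whose density is a function of the stream function. He and Liao [2] extended this to density-dependent viscosity. Baranovskii, Lenes, Mallea-Zepeda, Rodríguez and Vásquez [3] used the same representation for optimal control of a stationary Stokes system with a prescribed variable viscosity. They proposed the unsteady problem as the next step. A first question there is whether the control and the initial state determine the flow.

Weak solutions exist by the work of Lions [4]; see [5] for the Stokes case. For constant viscosity, planar weak solutions with density bounded above and away from zero are unique [6]. For variable viscosity, uniqueness was raised as an open problem in [4]. The positive results [7,8] require regularity of the viscosity, at least along a vector field, and a smallness condition. Non-uniqueness has been proved in three dimensions for densities in $L^p$ with $p$ near one and without an energy inequality [9].

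We prove that, under (3), uniqueness fails for (1), (2) in the plane, with bounded density and the energy inequality (Theorem 2). One solution is a stationary Frolov flow (Theorem 1). The others leave this flow spontaneously. The domain and the data are constructed for this purpose, and the initial state is singular at one point. To our knowledge, no such example without a body force was known.

The stationary flow is a vortex made of infinitely many nested rings of variable viscosity. Each ring makes the fluid inside it turn faster by a factor $\Lambda>1$, and each ring is unstable. When a ring breaks down, it excites the next larger one almost resonantly, because $\Lambda$ is close to one. The times needed form a convergent geometric series.

Deriving non-uniqueness from an unstable singular flow is the strategy of Vishik [10] and of Albritton, Brué and Colombo [11], who maintain that flow with a singular force. The idea of an error arriving from arbitrarily small scales in finite time goes back to Lorenz [12]. Rigorous cascades for other equations appear in [13,14].

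Section 2 fixes the notation and the notion of solution. Section 3 constructs one ring, and Section 4 assembles the vortex. Section 5 proves non-uniqueness. Appendix A lists the main symbols.

## 2. Preliminaries

### 2.1. Notation and Function Spaces

We write $z=x_1+ix_2=re^{i\theta}$, $\partial=\partial_z$, and $\{a,b\}=\partial a\,\bar\partial b-\bar\partial a\,\partial b$. With $\nabla^\perp=(-\partial_2,\partial_1)$ we have $\nabla^\perp\psi\cdot\nabla m=-2i\{\psi,m\}$. Scalar fields are always even under $x\mapsto-x$, and velocities are odd. Odd fields satisfy Hardy's inequality $\|\mathbf v/|x|\|_{L^2}\le\|\nabla\mathbf v\|_{L^2}$.

Multiplying the viscosity by a constant only changes $\iota$. We may therefore assume that the range of $\hat\mu$ contains $[0.105,1.05]$, and we use only these values. The substitution $(\rho,\mathbf u)\mapsto(\rho,\iota\mathbf u)(\iota t,x)$ turns any $\iota>0$ into $\iota=1$. So it suffices to treat small $\iota\ge0$.

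Put $E\psi=(\partial_1^2\psi-\partial_2^2\psi,\,2\partial_1\partial_2\psi)$. The Stokes equation for $\mathbf u=\nabla^\perp\psi$ is $E^*(\mu E\psi)=0$, and $E^*E=\Delta^2$. Define

$$\mathcal G\tau=\int k(\cdot-y)\cdot\tau(y)\,dy,\qquad k=-\tfrac1{4\pi}(\cos2\theta,\sin2\theta),$$

so that $\Delta^2\mathcal G\tau=-E^*\tau$. If $\tau$ is even and supported in a fixed annulus, then

$$\mathcal G\tau=k\cdot\!\int\tau+O(r^{-2})\ \ (r\to\infty),\qquad \mathcal G\tau=\text{const}+\text{quadratic}+O(r^4)\ \ (r\to0).\tag{4}$$

These expansions can be differentiated, and their constants are proportional to $\|\tau\|_{L^1}$.

The operator $-E\mathcal G$ is an orthogonal projection in $L^2$ and is bounded in $L^p$ for $1<p<\infty$. Interpolation and a Neumann series give Meyers' estimate. Namely, there is $p_0>2$ such that, whenever $|\mu-1|\le0.9$,

$$\phi=\mathcal G((\mu-1)E\phi+F)\quad\Longrightarrow\quad\|\nabla^2\phi\|_{L^p}\le C\|F\|_{L^p},\qquad2\le p\le p_0.\tag{5}$$

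If $\mu$ is smooth and constant near infinity, the map $F\mapsto\phi$ is locally a pseudodifferential operator of order $-2$.

### 2.2. Weak Solutions

**Definition 1.** Let $\mathbf G$ be a solenoidal $H^1$ extension of $\mathbf g$. A *finite energy weak solution* is a pair $(\rho,\mathbf u)$ such that:

- $\rho\in C([0,\infty);L^1)$ and $\rho_*\le\rho\le\rho^*$;
- $\mathbf v=\mathbf u-\mathbf G\in L^2_{\rm loc}([0,\infty);H_0^1)$ and $\iota\mathbf v\in L^\infty_{\rm loc}([0,\infty);L^2)$;
- (1) and (2) hold weakly, and for almost every $t$,

$$\frac\iota2\int\rho|\mathbf v|^2(t)+\int_0^t\!\!\int\big[2\mu\mathbf D(\mathbf u):\mathbf D(\mathbf v)+\iota\rho(\mathbf u\cdot\nabla\mathbf G)\cdot\mathbf v\big]\le\frac\iota2\int\rho_0|\mathbf u_0-\mathbf G|^2.\tag{6}$$

We use two standard facts from [4, Chapter 2], [5] and [15].

**(W1)** Such solutions exist. The Galerkin construction, applied to $\mathbf u-\mathbf G$, preserves our symmetry. If the initial densities converge in $L^1$ and the other data are fixed, a subsequence of solutions converges to a solution.

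**(W2)** Bounded solutions of the transport equation are unique and renormalized, and are carried by a measure-preserving flow, provided the solenoidal velocity lies in $L^2_tH^1_{\rm loc}$ and $\mathbf u/(1+|x|)\in L^2_t(L^2+L^\infty)$. If the velocities converge weakly in this class and uniformly bounded data converge in $L^1_{\rm loc}$, the solutions converge in $C_tL^1_{\rm loc}$. The convergence is in $C_tL^1$ if the data converge in $L^1$.

## 3. Construction of an Unstable Ring

### 3.1. Steady Rings

A *profile* is a smooth positive radial function $\mu_0=b(r^2/2)$ that is constant near $0$ and near $\infty$. Let

$$Q_\kappa=\tfrac12r^2(1+\kappa\cos2\theta).$$

We look for $\psi$ with

$$E^*(b(\psi)E\psi)=0,\qquad\psi(0)=0,\qquad\nabla^2(\psi-Q_\kappa)\in L^2.\tag{7}$$

At $\kappa=0$ the solution is $r^2/2$. Since $E(r^2/2)=0$, the linearization is the invertible Stokes operator with viscosity $\mu_0$. The implicit function theorem in local Hölder spaces gives a smooth branch of solutions, even in each variable. Changing the sign of $\kappa$ amounts to a rotation by $\pi/2$. Hence the quadratic part of $\psi$ at the origin is

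$$\tfrac12r^2(\alpha_1+\alpha_2\cos2\theta),\qquad\alpha_1=1+\mathsf g\kappa^2+O(\kappa^4),\quad\alpha_2=\mathsf t\kappa+O(\kappa^3).\tag{8}$$

To compute $\mathsf t$ and $\mathsf g$, write $\psi=\frac12r^2(1+\kappa h\cos2\theta)+O(\kappa^2)$. Put $\ell=\log r$, $\mathsf L=\partial_\ell^2+2\partial_\ell+4$ and $\Sigma=\mu_0\mathsf Lh$. Then

$$\mathsf L\Sigma=16(\partial_\ell+1)\big(\mu_0(\partial_\ell+1)h\big),\qquad h|_{r=\infty}=1,\quad h|_{r=0}=\mathsf t.$$

Testing (7) with radial functions shows that $\mu(\psi_{rr}-\psi_r/r-\psi_{\theta\theta}/r^2)$ has mean zero on each circle. Let $\kappa^2\alpha(\ell)$ be the second-order term in the mean of $\psi_r/r$. We obtain $8\mu_0\partial_\ell\alpha=-h\,\mathsf Lh\,\partial_\ell\mu_0$, and therefore

$$\mathsf g=\frac18\int h\Sigma\;d(-1/\mu_0).\tag{9}$$

These formulas make sense for piecewise constant profiles, with $h$, $\partial_\ell h$, $\Sigma$ and $\partial_\ell\Sigma-16\mu_0(\partial_\ell+1)h$ continuous. They are continuous under monotone smoothing of the jumps, together with their derivatives in the jump sizes.

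Consider one jump, with $\nu=(\mu_{\rm in}-\mu_{\rm out})/(\mu_{\rm in}+\mu_{\rm out})$. On the circle, $(h,\partial_\ell h)$ equals $1-\nu$ times its incident value for the incident fields $1,r^2$. It equals $1+\nu$ times its incident value for the fields $r^{-2},r^{-4}$. For the unit circle this gives the circular case of Eshelby's solution [16]:

$$h=1-\nu\ \ (r<1),\qquad h=1-\nu(2r^{-2}-r^{-4})\ \ (r>1),\qquad\mathsf t=1-\nu,\quad\mathsf g=-\nu(1-\nu).\tag{10}$$

Next consider a weak shell, with jump $\nu$ at $r=1$ and jump $-\nu$ at $r^2=s<1$. One reflection between the circles gives $\mathsf t=(1-\nu^2)(1+\nu^2(4s-3s^2))+O(\nu^3)$. Take the exterior viscosity equal to one. Up to $O(\nu^2)$, the product $h\Sigma$ is $4$ on the inner circle and $4+16\nu s(1-s)$ on the outer one. Thus

$$\mathsf t^2=1+2\nu^2(1-s)(3s-1)+O(\nu^3),\qquad\mathsf g=-4\nu^2s(1-s)+O(\nu^3).\tag{11}$$

### 3.2. The Averaged Operator

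For a smooth viscosity $\mu$ that is constant near infinity, let $\psi_\pm(\mu)$ be the Stokes stream functions that behave like $z^2$ and $\bar z^2$ there. Put $X_\pm=\{\psi_\pm,\mu\}$. Rigid rotation produces no stress. In the frame rotating with unit speed, the Stokes evolution with far field $Q_\kappa$ is therefore

$$\partial_t\mu=\tfrac{i\kappa}2\,(e^{2it}X_++e^{-2it}X_-).$$

Its first iterate is $\mu+\frac\kappa4[(e^{2it}-1)X_+-(e^{-2it}-1)X_-]$. Let $d$ denote the derivative with respect to $\mu$. A second iteration shows that the stream function has mean

$$\tfrac{\kappa^2}{16}(d\psi_-X_+-d\psi_+X_-)+O(\kappa^3)\tag{12}$$

over $0<t<\pi$, and that

$$\mu(\pi)=\mu+\tfrac{i\pi\kappa^2}8\{W,\mu\}+O(\kappa^3),\qquad W=d\psi_-X_+-d\psi_+X_--\{\psi_+,\psi_-\}.\tag{13}$$

We use these expansions only for the equation linearized at a steady ring, with smooth perturbations.

For a profile, $W$ is radial. In this section a prime denotes $d/d(r^2)$, and $w=W'$. A perturbation $M(r)e^{il\theta}$ changes $W$ by $V_l[M](r)e^{il\theta}$. By reflection symmetry, $V_l$ is a real operator. The linearized averaged equation is

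$$\partial_tM=-\tfrac{il\kappa^2}8\,\mathsf A_lM,\qquad\mathsf A_lM=wM-\mu_0'V_l[M].$$

The derivative of $W$ has order $-2$, because its terms of order $-1$ combine into commutators such as $d\psi_-\{\psi_+,m\}-\{\psi_+,d\psi_-m\}$. On $L^2$ of an annulus we therefore have

$$\|\mu_0'V_l\|\le C/l^2.\tag{14}$$

In particular, the nonreal spectrum of $\mathsf A_l$ consists of isolated eigenvalues $c$, and $l|\operatorname{Im}c|\le C/l$.

A perturbation with $l=2$ changes $\psi_\pm$ only in the angular modes $0$ and $4$. By (4), these changes are constant up to $O(r^{-2})$. Hence the limit $\mathsf o(M)=V_2[M](\infty)$ exists, and the bracket in (13) does not contribute to it.

Let $Z(r)e^{2i\theta}$ be the bounded Stokes stream function in the medium $\mu_0$, away from the origin, with $Z(0)=1$. Green's identity with $r^2he^{-2i\theta}$ gives $Z(\infty)=\mathsf t\,\mu_0(0)/\mu_0(\infty)$. The far-field response to such a central source is described by the *transfer function*

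$$\mathsf T(c)=Z(\infty)-\mathsf o\big((c-\mathsf A_2)^{-1}(\mu_0'Z)\big).$$

**Definition 2.** A profile is *dominantly unstable* if the following hold:

- $\mathsf A_2$ has an algebraically simple eigenvalue $c_0$ with $\operatorname{Im}c_0>0$;
- $c_0$ is a pole of $\mathsf T$;
- the supremum of $l\operatorname{Im}c$ over the remaining spectrum of $\mathsf A_2,\mathsf A_4,\dots$ is less than $\frac12\operatorname{Im}c_0$.

By (14), this is an open condition.

**Lemma 1 (Separation).** *Let $\mu^1,\mu^2$ be profiles with $\mu^1(0)=\mu^2(\infty)$ and $\mathsf t_1\ne0$. Place $\mu^2(r/q)$ inside $\mu^1$, and let $q\to0$. Then:*

1. *$(\mathsf t,\mathsf g)\to(\mathsf t_1\mathsf t_2,\ \mathsf g_1+\mathsf t_1^2\mathsf g_2)$, together with derivatives in any parameters.*
2. *For a real constant $c_*$, the nonreal eigenvalues of $\mathsf A_l$ converge, with multiplicities, to those of $\mathsf A_l^1$ and $c_*+\mathsf t_1^2\mathsf A_l^2$. The constant in (14) stays bounded.*
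3. *$\mathsf T(c)\to\mathsf T_1(c)\,\mathsf T_2((c-c_*)/\mathsf t_1^2)$, locally uniformly away from these eigenvalues and the real axis.*

*Proof.* Rescale each ring to unit size. Since the viscosity is constant in the gap, the rings interact only through the expansions (4). The resulting Stokes problem is smooth in $q^2$ up to $q=0$. In the limit, the inner ring sees the quadratic part of the outer flow. This proves assertion 1.

For radial $\mu^1$, the quadratic parts of $\psi_\pm$ are $\mathsf t_1z^2$ and $\mathsf t_1\bar z^2$. Their derivatives along the outer components of $X_\mp$ are multiples of $|z|^2$, by rotation invariance. At the inner ring we therefore get $W=\mathsf t_1^2W^{\rm inner}+c_*|z|^2$ in the limit.

Now measure inner perturbations by their mass, that is, multiply them by $q^2$. The action of the outer ring on the inner one is then $O(q^2)$. The reverse action has a limit and is smoothing. Thus $\mathsf A_l$ tends to a triangular operator with the stated diagonal, and assertion 2 follows.

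Finally, an inner perturbation with $l=2$ produces no term $k\cdot\int\tau$ in $\psi_\pm$. The outer ring therefore feels it only as a central source of strength $\mathsf t_1^2\mathsf o_2(M)$ in $W$. Solving the triangular system gives assertion 3. ∎

### 3.3. A Dominantly Unstable Profile

**Lemma 2.** *There are dominantly unstable profiles arbitrarily close to $1$.*

*Proof.* **Step 1: expansion in the contrast.** Take $\mu=1+\delta f$. Put $P=\partial^{-2}f$, $R=\bar\partial^{-2}f$ and $S=\partial\bar\partial^{-1}$. The Stokes equation is $\partial^2(\mu\bar\partial^2\psi)+\bar\partial^2(\mu\partial^2\psi)=0$. Hence

$$\psi_-=\bar z^2-\delta R+\tfrac{\delta^2}2\big[\partial^{-2}(fS^2f)+\bar\partial^{-2}f^2\big]+O(\delta^3),\qquad\psi_+=\overline{\psi_-}.$$

The derivation $\{z^2,\cdot\}=2z\bar\partial$ commutes with $\bar\partial$, and $[\partial,2z\bar\partial]=2\bar\partial$. Substitution in (13) shows that the linear term vanishes. We get $W=-4|z|^2+\delta^2W_2+O(\delta^3)$, where

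$$W_2=2\operatorname{Re}\Big[2\partial^{-2}(fSf)-2\bar\partial\partial^{-3}(fS^2f)+\bar\partial^{-2}\{P,f\}\Big]-\{P,R\}.\tag{15}$$

Thus $\mathsf A_l=-4+\delta^2\mathsf B_l+O(\delta^3)$, and (14) holds with constant $O(\delta^2)$. The function $\mathsf T(-4+\delta^2c)$ tends to $1-\mathsf o((c-\mathsf B_2)^{-1}f')$. From now on $w$, $V_l$ and $\mathsf o$ refer to $W_2$. It suffices to verify Definition 2 for $\mathsf B_l$.

**Step 2: estimates.** The derivative of (15) in a direction $m$ consists of three kinds of terms and their conjugate operators:

- $\partial^{-2}$ or $\bar\partial\partial^{-3}$ applied to $fS^jm+mS^jf$, with $j=1,2$;
- $\bar\partial^{-1}(f\partial P_m)-\partial\bar\partial^{-2}(f\bar\partial P_m)$, where $P_m=\partial^{-2}m$;
- with $U=\bar\partial^{-2}m$, the commutator

$$\bar\partial^{-2}\{P,m\}-\{P,U\}=-\bar\partial^{-1}\{\bar\partial P,U\}-\bar\partial^{-2}\{\bar\partial P,\bar\partial U\}.\tag{16}$$

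For radial $f$, the second derivatives of $P$ and $R$ are bounded by the total variation of $f$.

Suppose first that $f$ is the indicator of a disc and $m=\delta_0(|z|^2-r_0^2)e^{il\theta}$, where $\delta_0$ is the Dirac mass. Then

$$|V_l|\le C,\quad\text{uniformly in }l\ge2\text{ and in both radii}.\tag{17}$$

Indeed, $\partial^{-2}$, $\bar\partial\partial^{-3}$ and the commutator have bounded kernels, and the measures $S^jm$ have bounded mass. The remaining terms pair a kernel $O(1/|z|)$ with $|\nabla P_m|\le Cr_0^2(r_0+|z|)^{-3}$. All of this can be read off from (19) below and its exterior counterpart.

Suppose next that $f'$ and $M$ are supported in a fixed annulus. On mode $l$, the operators $\partial^{-1}$ and $\bar\partial^{-1}$ are Volterra operators with kernels $(r_</r_>)^{l+O(1)}$. The operator $S$ is $e^{-2i\theta}$ plus $O(l)$ times such an operator. Applying this to the three kinds of terms gives, on a fixed annulus and for some $c_1>0$,

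$$l|V_l[M](r)|+|\partial_rV_l[M](r)|\le C\int e^{-c_1l|r-r'|}|M(r')|\,dr'.\tag{18}$$

The constant depends only on the annulus and the total variation of $f$.

With the same dependence, $w$ is Lipschitz. The terms of the first kind gain two derivatives. The rest of $\nabla W_2$ is $\nabla\bar\partial^{-2}\{P,f\}-\{P,\nabla R\}$ plus its conjugate. Applying $\bar\partial^2$ to this commutator, as in (16), shows that its gradient is bounded.

**Step 3: two circles.** We first take
$$f=\mathbf 1_{r^2<s}+s^3\mathbf 1_{r<1},\qquad s\text{ small},$$
and write $M=-\xi f'$. The eigenvalue equation becomes $c\xi=w\xi+V_l[-\xi f']$, a $2\times2$ problem for the values of $\xi$ on the circles. A product of a jump and a measure on the same circle is evaluated with the mean of the two one-sided values. Step 4 justifies this rule.

Let $n_j=\delta_0(|z|^2-1)z^j$. Expanding the Cauchy kernel gives, in the unit disc,

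$$
\begin{gathered}
\bar\partial^{-i}n_j=\frac{(-1)^iz^{j-i}(1-|z|^2)^{i-1}}{(i-1)!}\ \ (j\ge i),\qquad\partial^{-i}n_j=0\ \ (j\ge0),\\
\partial^{-2}n_{-1}=-z,\qquad\partial^{-3}n_{-2}=z-\tfrac12z^2\bar z.
\end{gathered}\tag{19}
$$

For $\chi=\mathbf 1_{r^2<s}$, the function $\bar\partial^{-2}\chi$ equals $\bar z^2/2$ inside the disc and $s\bar z/z-s^2/(2z^2)$ outside.

For the unit disc alone, $W_2=r^2-2$ inside and $W_2=r^{-6}-2r^{-4}$ outside. For two discs, the cross term in $w$ is $16s-14s^2$ on the inner circle and $4s-2s^2$ on the outer one. Thus, for our $f$, we have $w=1+O(s^3)$ on the inner circle and $w=O(s^3)$ on the outer one.

The derivatives of the terms of (15) are listed below. In the middle column the singular parts of $fS^jm+mS^jf$ cancel, and values are taken from inside.

| Term | Unit disc and $m=n_l$: coefficient of $z^l$ at $r=1$ | Disc $\chi$ and $m=n_2$: coefficient of $z^2$ at $r^2=s$ |
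|---|---|---|
| $2\partial^{-2}(fSf)$ | $-2/l$ | $-1$ |
| its conjugate | $0$ | $-2s(1-s)$ |
| $-2\bar\partial\partial^{-3}(fS^2f)$ | $2/l$ if $l\ge4$; $0$ if $l=2$ | $2s-3s^2$ |
| its conjugate | $0$ | $(2s-3s^2)(3-8s+5s^2)$ |
| $\bar\partial^{-2}\{P,f\}$ | $-1$ | $-s+(s-s^2)(3-4s)$ |
| its conjugate | $0$ | $0$ |
| $-\{P,R\}$ | $1$ | $1$ |
| **Sum** | $0$ if $l\ge4$; $-1$ if $l=2$ | $8s+O(s^2)$ |

For the unit disc and $m=n_2$, the only term that does not decay at infinity is $-2\partial^{-2}\mathbf 1_{r<1}$. Hence $V_2=-2+O(r^{-2})$.

List the inner circle first, and bound all other entries by (17). For $l\ge4$ we obtain

$$\mathsf B_l=\begin{pmatrix}1+O(s^3)&O(s^3)\\O(1)&O(s^3)\end{pmatrix}.$$

This real matrix has real eigenvalues when $s$ is small, uniformly in $l$. For $l=2$,

$$\mathsf B_2=\begin{pmatrix}O(s^3)&8s^5+O(s^6)\\-2+O(s)&O(s^3)\end{pmatrix},\qquad\mathsf o=\big(-2+O(s^3),\ O(s^3)\big).$$

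Its eigenvalues are $c_0$ and $\bar c_0$, where $c_0=4is^{5/2}(1+O(s^{1/2}))$. The right eigenvector is $(-\frac12c_0(1+o(1)),1)$, and $\mathsf o$ takes the value $c_0(1+o(1))\ne0$ on it. The left eigenvector is $(1,O(s^{5/2}))$, which does not annihilate the source $(1,1)$. So $c_0$ is a pole of the transfer function. Fix such an $s$.

**Step 4: smoothing.** Let $\varpi_N$ be the image under $y\mapsto e^{-Ny}$ of a fixed smooth probability density supported in $(1,2)$. Put

$$f_N=\int\big(\mathbf 1_{r^2<s+y}+s^3\mathbf 1_{r^2<1+y}\big)\,d\varpi_N(y).$$

Fix $l$. By (18), the operators $\xi\mapsto V_l[-\xi f_N']$ are uniformly bounded from continuous to Lipschitz functions. They converge strongly to the operator of Step 3. Indeed, the only singular products are multiples of $\xi f_Nf_N'=\xi(f_N^2/2)'$, which give the mean-value rule. The functions $w$ converge uniformly. By collectively compact convergence [17], the nonreal eigenvalues converge with their multiplicities, and so does the transfer function.

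It remains to exclude sequences with $N\to\infty$, $l\to\infty$ and $l\operatorname{Im}c\ge\text{const}>0$. Extend an eigenfunction to a fixed interval by $\xi=V_l[-\xi f_N']/(c-w)$, and normalize $\sup|\xi|=1$. By (18) and the Lipschitz bound on $w$,

$$|\xi'|\le Cl,\qquad1\le C\sup_r\int e^{-c_1l|r-r'|}|\xi|\,|df_N|(r').$$

For fixed $a,a'>0$, every interval of length $a'/l$ contained in $(a/l,\infty)$ has $\varpi_N$-measure $O(1/N)$. In these integrals we may therefore replace $\xi$ by its values $\xi_1,\xi_2$ at $r^2=s,1$, with error $o(1)$. Hence $\max|\xi_j|$ is bounded below. Moreover, (18) gives

$$(c-w_j)\xi_j=v_j\xi_j+o(1/l)$$

with real $w_j,v_j$. Thus $l\operatorname{Im}c\to0$, a contradiction.

Choosing $N$ large and then $\delta$ small proves the lemma. ∎

### 3.4. The Model Ring

**Lemma 3.** *There is a smooth family of profiles $b_{\mathbf p}$, with $\mathbf p$ near $0$ in $\mathbb R^2$, such that:*

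- *each profile equals $1$ outside a fixed annulus and takes values in $[0.11,1.04]$;*
- *each profile is dominantly unstable;*
- *at $\mathbf p=0$ we have $(\mathsf t,\mathsf g)=(1,0)$, and $\partial_{\mathbf p}(\mathsf t,\mathsf g)$ is invertible.*

*Proof.* Associate with a profile the affine map $y\mapsto\mathsf g+\mathsf t^2y$. By Lemma 1, nesting distant rings composes these maps, with the outer ring on the left.

Take viscosity $1/9$ between two distant circles, and $1$ elsewhere. By (10), the limiting values are $\mathsf t^2=81/625$ and $\mathsf g=576/625$. After smoothing, this gives a contraction $\mathcal A$ whose fixed point is as close to $18/17$ as we like. We call this ring the amplifier.

By (11), the map of a weak shell has a fixed point tending to $2s/(3s-1)$ as $\nu\to0$. For $s=19/20$ the map expands, and this limit is $38/37<18/17$. For $s=1/6$ it contracts, and the limit is $-2/3$. Smooth both shells, and compose $N$ copies with $\nu^2$ proportional to $\tau/N$. As $N\to\infty$ we obtain the maps

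$$\mathcal U_\tau y=y_++e^\tau(y-y_+),\qquad\mathcal D_\tau y=y_-+e^{-\tau}(y-y_-),$$

with convergence in $C^1$ for $\tau$ in compact subsets of $(0,\infty)$. Here $y_-<y_+$, and $y_+$ lies below the fixed point of $\mathcal A$. Consequently, $\mathcal D_1\mathcal U_1$ is a translation by some $-d_-<0$. For a suitable $\tau_A$, the map $\mathcal A\,\mathcal U_{\tau_A}$ is a translation by some $d_+>0$.

Start with the ring of Lemma 2. Return its inner viscosity to $1$ by $N$ equal weak steps. The resulting maps converge to an affine map $\mathcal V$ with slope $v>0$. Consider the equation

$$\mathcal V\,(\mathcal D_1\mathcal U_1)^{n_1}\,\mathcal D_\tau\,(\mathcal A\,\mathcal U_{\tau_A})^{n_2}\,\mathcal U_{\tau'}=\mathrm{id}.$$

It is equivalent to

$$\tau'=\tau-\log v,\qquad e^{-\tau}(n_2d_++y_+-y_-)=\mathcal V^{-1}(0)+n_1d_--y_-+y_+/v.$$

Fix $n_1$ so that the last right-hand side is positive. For large $n_2$ there is a nondegenerate solution with $\tau,\tau'>0$, and $\tau\to\infty$ as $n_2\to\infty$.

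In Lemma 1, each ring's operator is multiplied by the product of the slopes outside it. This product is $O(e^{-\tau})$ for the amplifiers and is bounded for the other rings. Choose $n_2$ large, and then $N$ large. By (14), every ring except the outermost then contributes arbitrarily small values of $l\operatorname{Im}c$. Near $c_0$, its transfer function is holomorphic and close to the nonzero number $Z(\infty)$.

Finally, take the separations small and apply Lemma 1 finitely many times. The simple eigenvalue persists. So does the pole, as a contour integral shows. The nondegenerate solution also persists, and we take $\mathbf p$ to be the deviation of $(\tau,\tau')$ from it. ∎

Fix $A=\{R_0^{-1}\le r\le R_0\}$ with $R_0$ large. For a solution $\psi_*$ of (7), put $\mu_*=b(\psi_*)$. Let $A_*=\{c_-\le\psi_*\le c_+\}$ lie in the interior of $A$ and contain $\operatorname{supp}(\mu_*-1)$ in its own interior. Let $\mathcal H$ be the space of even distributions in $H^{-3}$ supported in $A_*$.

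Define $\phi[m,H]$ as the solution of

$$\phi=H+\mathcal G\tau,\qquad\tau=(\mu_*-1)E\phi+mE\psi_*.$$

Let $\mathcal Om=\int\tau$ when $H=0$, and set

$$Lm=-\nabla^\perp\psi_*\cdot\nabla m-\nabla^\perp\phi[m,0]\cdot\nabla\mu_*,\qquad\mathcal SH=-\nabla^\perp\phi[0,H]\cdot\nabla\mu_*.$$

**Proposition 1.** *There are $\kappa>0$ and $\Lambda_0>1$ with the following properties. For each $\Lambda\in[1,\Lambda_0]$, there is $\mathbf p$ such that the solution $\psi_*$ of (7) has quadratic part $\Lambda Q_\kappa$ at the origin. The derivative $\partial_{\mathbf p}(\alpha_1,\alpha_2)$ is invertible.*

*The operator $L$ has simple eigenvalues $\lambda,\bar\lambda$ with $\gamma=\operatorname{Re}\lambda>0$ and $|\lambda+2i|<1$. Let $e$ and $\omega$ be the smooth right and left eigenfunctions for $\lambda$, with $\int e\omega=1$. Let $\Pi$ be the spectral projection for the pair. Then*

$$\|e^{tL}(I-\Pi)\|_{\mathcal H\to\mathcal H}\le Ce^{\gamma t/3},\qquad\beta:=\int\mathcal S(k\cdot\mathcal Oe)\,\omega\ne0.\tag{20}$$

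*All bounds, including the lower bounds on $\gamma$ and $|\beta|$, are uniform in $\Lambda$.*

*Proof.* By (8) and Lemma 3, the implicit function theorem solves $(\alpha_1-1)/\kappa^2=(\Lambda-1)/\kappa^2$ and $\alpha_2/\kappa=\Lambda$, provided $\kappa$ and $(\Lambda-1)/\kappa^2$ are small. The estimates below are uniform for $\mathbf p$ near $0$.

Use the coordinates $(\sqrt{2\psi_*},\vartheta)$ on $A_*$, where $\vartheta$ is proportional to travel time along a streamline and vanishes on the positive $x_1$-axis. Then

$$L=-\Omega_\kappa\partial_\vartheta+\kappa\mathcal K_1+\kappa^2\mathcal K_2+O(\kappa^3),\qquad\Omega_\kappa=1+\kappa^2\Omega_2+O(\kappa^3).$$

Here $\Omega_\kappa$ is radial, and all terms except the first have order $-1$. Conjugating those terms by $e^{t(\Omega_\kappa-1)\partial_\vartheta}$ changes them by $O(\kappa^3)$ in operator norm. Duhamel's formula gives, on each fixed Sobolev space,

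$$e^{\pi L}=e^{-\pi(\Omega_\kappa-1)\partial_\vartheta}\big(I+\kappa\mathcal M_1+\pi\kappa^2\mathcal M_2+O(\kappa^3)\big),$$

with $\mathcal M_1,\mathcal M_2$ compact. Compare this with the linearization of (13) on smooth functions. We find that $\mathcal M_1=0$, that $\Omega_2=w/8$, and that $\mathcal M_2$ acts on mode $l$ as $\frac{il}8\mu_0'V_l$.

Put $\hat\gamma=\frac14\operatorname{Im}c_0$, and consider spectral parameters of modulus at least $\exp(0.3\pi\kappa^2\hat\gamma)$. The powers of the shear factor have norms at most $C(1+\kappa^2n)^C$, so its resolvent there is $O(\kappa^{-2})$. On high modes, $\mathcal M_2$ is small, and this bound persists. On the finitely many other modes, the leading operator is

$$I-\tfrac{il\pi\kappa^2}8\mathsf A_l+O(\kappa^3).$$

By Definition 2, its resolvent is $O(\kappa^{-2})$ except near the two leading eigenvalues. The remainder $O(\kappa^3)$ is therefore a small perturbation.

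We obtain a two-dimensional spectral subspace within $O(\kappa)$ of the averaged one, and the semigroup bound in (20). On this subspace $e^{tL}=e^{-t\partial_\vartheta}+O(\kappa)$ for $0\le t\le\pi$. Hence

$$\lambda=-2i-\tfrac{i\kappa^2}4c_0+O(\kappa^3),\qquad e=e_0+O(\kappa),\qquad\omega=\omega_0+O(\kappa),$$

where $e_0,\omega_0$ are the eigenfunctions of $\mathsf A_2$. The eigenfunctions are smooth because the nontransport part of $L$ has order $-1$.

Write $k\cdot\mathcal Oe=\beta_+e^{2i\theta}+\beta_-e^{-2i\theta}$. The functional $\mathcal O$ vanishes at $\kappa=0$. Its term of order $\kappa$ sees only the modes $0,\pm4$. Hence $\beta_\pm=O(\kappa^2)$. Applying the linearization of (12) to the solution $e^{\lambda t}e$ gives $\beta_+=\kappa^2\mathsf o(e_0)/16+O(\kappa^3)$.

At $\kappa=0$ we have $\mathcal Se^{2i\theta}=4i\mu_0'Ze^{2i\theta}$, and $\omega_0$ annihilates $\mathcal Se^{-2i\theta}$. Thus

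$$\beta=-\tfrac{i\kappa^2}4\operatorname{Res}_{c_0}\mathsf T+O(\kappa^3)\ne0.$$

Fix a small $\kappa$, and then $\Lambda_0$. ∎

## 4. Existence of a Singular Stationary Solution

From now on $Q=Q_\kappa$. For $\Lambda\in(1,\Lambda_0]$ and small $\varepsilon>0$, put $\sigma=\log\Lambda/\log(1/\varepsilon)$. The $n$th ring will have size $\varepsilon^n$ and rotation rate comparable to $\Lambda^n$.

**Theorem 1 (Singular vortex).** *Assume (3). For small $\varepsilon$ and $0\le\iota\le\varepsilon^2$, there are a smooth simply connected bounded domain $\Omega$, a smooth tangential field $\mathbf g$, and a stationary weak solution*

$$(\bar\rho,\bar{\mathbf u})=(\eta(\bar\psi),\nabla^\perp\bar\psi)$$

*of (1), (2), for some bounded function $\eta$. It is smooth in $\overline\Omega\setminus\{0\}$, and*

$$|\nabla^2\bar\psi|\le C|x|^{-\sigma},\qquad|\nabla\bar\mu|\le C/|x|,\qquad\nabla\bar{\mathbf u}\notin L^\infty.\tag{21}$$

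*Moreover, $\bar\mu=1+\sum_{n\ge0}\bar\mu_n$ with $\operatorname{supp}\bar\mu_n\subset\varepsilon^nA_*$, and*

$$\|\Lambda^{-n}\varepsilon^{-2n}\bar\psi(\varepsilon^n\cdot)-\psi_*\|_{C^2(A)}+\|1+\bar\mu_n(\varepsilon^n\cdot)-\mu_*\|_{C^2(A)}\le C\varepsilon^2.\tag{22}$$

*Proof.* Put $\mathcal G_0\tau=\mathcal G\tau-\mathcal G\tau(0)$. Let $H\in C^{2,1/2}(A)$ be small and even in each variable. By Proposition 1 and the implicit function theorem, we can solve

$$\psi=Q+H+\mathcal G_0\tau,\qquad\tau=\mathbf 1_A\,(b_{\mathbf p}(\psi)-1)E\psi,$$

for $(\psi,\mathbf p)$, under the condition that $\mathcal G_0\tau$ has quadratic part $(\Lambda-1)Q$ at the origin. The solution depends smoothly on $H$ and equals $\psi_*$ when $H=0$.

Given a sequence $(H_n)_{n\ge0}$ and a function $\Psi=O(|x|^{5/2})$ in $C^{2,1/2}(B_{R_0})$, let $\psi_n,\mathbf p_n,\tau_n$ be the corresponding solutions. Set

$$\bar\psi=Q+\Psi+\sum_{n\ge0}\Lambda^n\varepsilon^{2n}(\mathcal G_0\tau_n)(x/\varepsilon^n).$$

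Let $\bar\mu=b_{\mathbf p_n}(\psi_n(x/\varepsilon^n))$ on $\varepsilon^nA$ and $\bar\mu=1$ elsewhere. Put $\bar\rho=\hat\mu^{-1}(\bar\mu)$.

We define new inputs by

$$\tilde H_n=\Lambda^{-n}\varepsilon^{-2n}\bar\psi(\varepsilon^n\cdot)-Q-\mathcal G_0\tau_n.$$

The quadratic parts from outside ring $n$ add up to

$$Q+\sum_{j<n}\Lambda^j(\Lambda-1)Q=\Lambda^nQ,$$

so they cancel in $\tilde H_n$. By (4), the remaining contributions of the other rings are $O(\varepsilon^2)$. Their Lipschitz constants with respect to $(H_j)\in\ell^\infty$ are also $O(\varepsilon^2)$. The contribution of $\Psi$ is at most $C\|\Psi\|_{C^{2,1/2}}$.

The stationary momentum equation reads

$$E^*(\bar\mu E\bar\psi-\iota F)=0,\qquad F=\bar\rho\,\big(\bar u_1\bar u_2,\ \tfrac12(\bar u_2^2-\bar u_1^2)\big).$$

The expansions (4) give the first two bounds in (21), so $F$ is Lipschitz. Cut $F$ off radially near $r=R_0$. Let $\tilde\Psi$ be $-\iota\mathcal GF$ minus its quadratic Taylor polynomial at $0$. By Schauder estimates, $\tilde\Psi$ and its Lipschitz constant with respect to the inputs are $O(\iota)$ in $C^{2,1/2}$.

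Give $\Psi$ a large fixed weight in the product norm. The map $(H_n,\Psi)\mapsto(\tilde H_n,\tilde\Psi)$ is then a contraction on a ball of radius $O(\varepsilon^2)$. Its fixed point solves the momentum equation and satisfies (22).

Since $\kappa$ is small, $\bar\psi$ increases strictly along rays. Thus $\bar\rho$ is a function of $\bar\psi$, and the transport equation holds. Smoothness away from $0$ follows by elliptic regularity. By (22), $|\nabla\bar{\mathbf u}|\ge c\Lambda^n$ on $\varepsilon^nA$. Take for $\Gamma$ a streamline outside $A_*$ that lies where the cut-off equals one, and put $\mathbf g=\bar{\mathbf u}|_\Gamma$. ∎

## 5. Non-Uniqueness of Weak Solutions

In this section, $C$ is independent of $\Lambda$ and $\varepsilon$, while $C_\Lambda$ may depend on $\Lambda$. The symbol $o(1)$ refers to $\varepsilon\to0$ with $\Lambda$ fixed. We extend $\omega$ to an even function in $C_c^\infty(A)$ and write

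$$K_af(t)=\int_0^te^{a(t-s)}f(s)\,ds.$$

### 5.1. Estimates for One Ring

In the next lemma, $(\bar\psi,\bar\mu)$ is a single rescaled ring satisfying (22), with $\bar\mu=1$ outside $A_*$. Suppose that $m$ is supported in $A_*$, that $|\bar\mu+m-1|\le0.9$, and that

$$
\begin{gathered}
\partial_tm+\nabla^\perp(\bar\psi+\phi)\cdot\nabla m+\nabla^\perp\phi\cdot\nabla\bar\mu=0,\\
\phi=H+\mathcal G\tau,\qquad\tau=(\bar\mu+m-1)E\phi+mE\bar\psi.
\end{gathered}
$$

Put $X=\|m\|_{L^2}$, $h=\|\nabla H\|_{C^1(A)}$, $a=\int m\omega$, and $X^s=\|(I-\Pi)m\|_{\mathcal H}$.

**Lemma 4.** *There is $\delta_*>0$ such that, if $\hat\delta=\varepsilon^2+\sup X\le\delta_*$, then*

$$\|\tau\|_{L^2}\le C(X+h),\qquad\Big|\int\tau-\mathcal Om\Big|\le C\big(h+(X+\varepsilon^2)X\big),\tag{23}$$

$$\Big|\dot a-\lambda a-\int\omega\,\mathcal SH\Big|\le C(X+\varepsilon^2)(X+h),\tag{24}$$

$$X^s\le Ce^{\gamma t/3}X(0)+CK_{\gamma/3}\big(h+(X+\varepsilon^2)X\big),\tag{25}$$

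$$X\le Ce^{\gamma t/2}X(0)+CK_{\gamma/2}(|a|+h).\tag{26}$$

*If $m(0)=0$, then also $X\le CK_{\gamma+C\hat\delta}\,h$.*

*Proof.* The first bound in (23) follows from (5). The difference $\phi-\phi[m,H]$ is the response of the smooth medium $\mu_*$ to the source

$$(\bar\mu-\mu_*+m)E\phi+mE(\bar\psi-\psi_*).$$

The $L^1$ norm of this source is at most $C(X+\varepsilon^2)(X+h)$. So is the $L^1$ norm of $m\nabla(\bar\psi-\psi_*+\phi)$. Since $L^1\subset H^{-2}$, we obtain the second bound in (23), and

$$\partial_tm=Lm+\mathcal SH+\mathcal R,\qquad\|\mathcal R\|_{\mathcal H}\le C(X+\varepsilon^2)(X+h).$$

Projecting this equation and using (20) gives (24) and (25).

Renormalization gives $\dot X\le C\|\nabla\phi\|_{L^2(A)}$. Interpolate this norm between $H^1$ and $H^{-2}$. For small $\delta_*$, we get

$$\dot X\le\tfrac\gamma4X+C(|a|+X^s+h).$$

Together with (25) and Gronwall's lemma, this yields (26).

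If $m(0)=0$, then (24) gives $|a|\le CK_\gamma(h+\hat\delta X)$. Hence $X\le CK_\gamma(h+\hat\delta X)$, and Gronwall's lemma gives the last assertion. ∎

### 5.2. One Step of the Cascade

We next consider the Stokes evolution in the whole plane, as it arises after rescaling around a very small ring. The background $(\bar\psi,\bar\mu)$ is a stationary Stokes solution satisfying (21) and (22), with rings at all scales $\varepsilon^n$, $n\in\mathbb Z$.

We relabel the rings. Ring $j\ge0$ has size $\varepsilon^{-j}$ and rate $\Lambda^{-j}$. All smaller rings form the *core*. Write

$$\mu-1=\mu_{\rm c}+\sum_{j\ge0}\mu_j,$$

where each piece is transported. Denote the differences from the background by $m$, $m_{\rm c}$ and $m_j$. The core is initially supported in $B_{R_0\varepsilon}$. We assume that $m\in L^\infty_tL^2$, and that the perturbation $\phi$ of the stream function satisfies

$$E^*(\mu E\phi+mE\bar\psi)=0,\qquad\nabla^2\phi(t)\in L^2.\tag{51}$$

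The quantities $X_j,h_j,a_j,\tau_j$ are those of Lemma 4, measured in the units of ring $j$. Time is always measured in the units of ring $0$.

**Proposition 2.** *There is $B>0$ such that, for $\Lambda$ close to $1$ and then $\varepsilon$ small, there is $T>0$ with the following property. Put $T_*=T/(\Lambda-1)$. Suppose that $t_0\le T_*$ and*

$$\|m_{\rm c}(t)\|_{L^1}\le\varepsilon^2e^{\gamma(t-t_0)}\ \ (t\le t_0),\qquad|a_0(t_0)|\ge B\varepsilon^2.$$

*Suppose also that $m_j(0)=0$ for $j\ge1$, and that either $m_0(0)=0$, or $t_0=0$ and $m_0(0)=4B\varepsilon^2\operatorname{Re}e$. Then there is $t_1\le t_0+T$ such that*

$$\|m_{\rm c}(t)+m_0(t)\|_{L^1}\le\tfrac12e^{\gamma(t-t_1)/\Lambda}\ \ (t\le t_1),\qquad|a_1(t_1)|\ge2B\varepsilon^2.\tag{27}$$

*Proof.* Choose $\gamma/\Lambda<\gamma_1<\gamma_2<\gamma_3<\gamma$. We will take

$$T=(2/\gamma_3)\log(1/\varepsilon)+C_\Lambda.$$

A small threshold $\delta$ will be fixed independently of $\Lambda$ and $\varepsilon$. Define

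$$
\begin{gathered}
\mathcal N=\Big(\sum_{j\ge1}\varepsilon^{-2j}X_j^2\Big)^{1/2},\qquad\hat h=\Big(\sum_{j\ge1}\varepsilon^{-2j}h_j^2\Big)^{1/2},\\
\zeta=C_\Lambda\varepsilon^2e^{\gamma_2(t-t_0)},\qquad G(t)=\zeta(t)+\sup_{s\le t}e^{\gamma_2(t-s)}|a_0(s)|.
\end{gathered}
$$

Since $\gamma_2<\gamma_3$, we have $\zeta=o(1)$ for $t\le t_0+T$. Also $G(s)\le G(t)e^{\gamma_2(s-t)}$ for $s\le t$.

We work on the maximal subinterval of $[0,t_0+T]$, starting at $0$, on which the following hold:

- $|a_0|\le\delta$, $G\le4\delta$, $X_0\le\delta_*/2$ and $\mathcal N\le1$;
- each $\mu_j$ is supported in $\varepsilon^{-j}A_*$;
- the core is supported in $B_{1/(2R_0)}$.

By (5), the velocity perturbation is continuous and is $O(|x|^{1-2/p_0})$. So the supports move continuously, uniformly in $j$ in rescaled variables.

**Step 1: the core.** Let $\tau_{\rm c}=\mu_{\rm c}E\phi+m_{\rm c}E\bar\psi$, and put

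$$Y=\|\tau_{\rm c}\|_{L^1},\qquad\Theta=\sum_{j\ge0}\|\tau_j\|_{L^2},\qquad\varrho=\min(1,e^{\gamma(t-t_0)}).$$

The support of $\mu_{\rm c}$ has measure at most $C\varepsilon^2$, so $\|m_{\rm c}\|_{L^1}\le C\varepsilon^2\varrho$ at all times. As $m_{\rm c}$ is bounded, (21) gives

$$\|m_{\rm c}E\bar\psi\|_{L^q}\le C(\varepsilon^2\varrho)^{1/q-\sigma/2}.$$

Near the core, $\phi=H_{\rm c}+\mathcal G\tau_{\rm c}$ with $|\nabla^2H_{\rm c}|\le C\Theta$. Recall that $\varepsilon^{-\sigma}=\Lambda$. By (5),

$$\|\tau_{\rm c}\|_{L^q}\le C_q\,\varepsilon^{2/q}\big(\Theta+\varrho^{1/q-\sigma/2}\big)\tag{28}$$

for $2\le q\le p_0$.

We claim that (28) also holds for any fixed $q\in(1,2)$ when $\varepsilon$ is small. We have

$$(I-\bar\mu_{\rm c}E\mathcal G)\tau_{\rm c}=\mu_{\rm c}EH_{\rm c}+m_{\rm c}E\bar\psi+m_{\rm c}E\mathcal G\tau_{\rm c}.$$

The operator on the left is uniformly invertible in $L^q$. Its diagonal blocks correspond to single smooth rings, and by (4) the rest has norm $O(\varepsilon^{2/q}+\varepsilon^{2-2/q})$. The last term on the right is bounded by Hölder's inequality and the case $q=2$. This proves the claim.

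Use (28) with $q=3/2$, and again with $q$ so close to $1$ that $(1/q-\sigma/2)\gamma\ge\gamma_2$. With a suitable constant in the definition of $\zeta$, Hölder's inequality gives

$$Y\le\zeta_0+C_\Lambda\varepsilon^2\Theta,\qquad\zeta_0=\min(C\varepsilon^2,\zeta).$$

**Step 2: the other rings.** The input $H_j$ is the field of the core and of the rings $i\ne j$. By (4),

$$h_j\le C\Big((\Lambda\varepsilon^2)^jY+\sum_{i<j}(\Lambda\varepsilon^2)^{j-i}\|\tau_i\|_{L^2}+\sum_{i>j}\|\tau_i\|_{L^2}\Big).$$

With the weights $\varepsilon^{-j}$, the coupling has norm $O(\varepsilon)$. The same is true with the weights $(\Lambda\varepsilon)^{-j}$, for which the norm of $(\tau_j)$ is finite a priori. We may therefore absorb the coupling and use (23) to get

$$Y+h_0\le C\zeta_0+C\varepsilon(X_0+\mathcal N),\qquad\hat h\le C\varepsilon(\zeta_0+X_0+\mathcal N).$$

For $j\ge1$ we have $X_j\le\varepsilon$, and the clock of ring $j$ is slower by the factor $\Lambda^j$. The last assertion of Lemma 4 and Minkowski's inequality give $\mathcal N\le CK_{(\gamma+C\varepsilon)/\Lambda}\hat h$. Hence $\mathcal N\le C\varepsilon K_{\gamma_1}(\zeta_0+X_0)$. Combining this with (26) and (24), we obtain

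$$X_0\le CG,\qquad\mathcal N+\hat h\le C_\Lambda\varepsilon G,\qquad Y+h_0\le C\zeta_0+o(1)G,\tag{29}$$

$$|\dot a_0-\lambda a_0|\le C\zeta_0+(CG+o(1))G.\tag{30}$$

Integrate (30) backward from $t$ to $s\le t$. This gives

$$e^{\gamma_2(t-s)}|a_0(s)|\le|a_0(t)|+C_\Lambda\zeta(t)+o(1)G(t)+CG(t)^2.$$

The last constant is independent of $\Lambda$, because $2\gamma_2-\gamma\ge\gamma/2$. For small $\delta$ we conclude that

$$G\le2|a_0|+C_\Lambda\zeta\le3\delta.\tag{31}$$

We now check the supports. By (5) and Morrey's inequality, the rescaled velocity perturbation on each ring is at most $CG^{2/p_0}$. Its time integral is at most $C\delta^{2/p_0}$. On $B_{1/(2R_0)}$, estimate (28) bounds the perturbation by $C(G+\varepsilon^{2/p_0})$. The time integral of this is $C\delta+o(1)$, since $t_0+T\le C_\Lambda\log(1/\varepsilon)$.

Thus the rescaled value of $\bar\psi$ changes little along particle paths. For small $\delta$, the supports stay strictly inside their prescribed regions. Together with (29) and (31), this shows that the interval can end only when $|a_0|=\delta$ or $t=t_0+T$.

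**Step 3: ring $0$ reaches the threshold.** Suppose the interval contains $t_0$. As long as

$$\varepsilon^2e^{\gamma_2(t-t_0)}\le|a_0|\le\delta_\Lambda,$$

with $\delta_\Lambda$ small depending on $\Lambda$, estimates (30) and (31) give

$$\tfrac d{dt}|a_0|\ge\gamma_3|a_0|-C\varepsilon^2.$$

Fix $B\ge2+2C/\gamma$. Then $|a_0|\ge2\varepsilon^2e^{\gamma_3(t-t_0)}$ until $|a_0|$ reaches $\delta_\Lambda$. After that, $G\le3|a_0|$ and $\frac d{dt}|a_0|\ge\frac\gamma2|a_0|$. So the threshold $\delta$ is reached within a further time $C_\Lambda$.

In all cases, the interval ends at a time $t_1\le t_0+T$ with $|a_0(t_1)|=\delta$.

Put $\mathsf e(t)=e^{\gamma_2(t-t_1)}$. Then $G\le3\delta\,\mathsf e$ and $\zeta=o(1)\,\mathsf e$. Therefore

$$\|m_{\rm c}+m_0\|_{L^1}\le CG\le C\delta\,\mathsf e.$$

Since $\gamma_2>\gamma/\Lambda$, this proves the first part of (27).

**Step 4: resonance.** By (25), (29) and (30), both $X_0^s$ and $|\dot a_0-\lambda a_0|$ are at most $C\delta^2\mathsf e^2+o(1)\mathsf e$. Hence (23) gives

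$$\int\tau_0=a_0\,\mathcal Oe+\bar a_0\,\mathcal O\bar e+O(\delta^2\mathsf e^2)+o(1)\mathsf e.$$

By (4) and (29), modulo constants,

$$H_1=\Lambda\varepsilon^2\,k\cdot\!\int\tau_0+o(\varepsilon^2)\,\mathsf e,\qquad X_1+h_1\le C_\Lambda\varepsilon^2\,\mathsf e.$$

Apply (24) to ring $1$, whose clock is slower by the factor $\Lambda$. With a bounded constant $\beta'$, we obtain

$$a_1(t_1)=\varepsilon^2\int_0^{t_1}e^{\lambda(t_1-t)/\Lambda}(\beta a_0+\beta'\bar a_0)\,dt+\varepsilon^2\big(O(\delta^2)+o(1)\big).$$

Integration by parts gives

$$
\begin{aligned}
\Big(\lambda-\frac\lambda\Lambda\Big)\int_0^{t_1}e^{\lambda(t_1-t)/\Lambda}a_0\,dt&=a_0(t_1)+O(\delta^2)+o(1),\\
\Big(\bar\lambda-\frac\lambda\Lambda\Big)\int_0^{t_1}e^{\lambda(t_1-t)/\Lambda}\bar a_0\,dt&=\bar a_0(t_1)+O(\delta^2)+o(1).
\end{aligned}
$$

The boundary terms at $t=0$ are $o(1)$, because $|a_0(0)|\le C_\Lambda\zeta(0)$. The factor $\bar\lambda-\lambda/\Lambda$ is bounded away from zero. For small $\delta$ we therefore have

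$$|a_1(t_1)|\ge\varepsilon^2\Big(\frac{|\beta|\,\delta}{2|\lambda|(1-\Lambda^{-1})}-C\Big).$$

The constants $\delta$, $B$ and $C$ do not depend on $\Lambda$. Choosing $\Lambda$ close to $1$ proves the second part of (27). ∎

### 5.3. The Main Result

**Theorem 2 (Non-uniqueness).** *Assume (3), and let $\iota\in\{0,1\}$ and $2\le p<\infty$. There are a smooth simply connected bounded domain $\Omega$, a smooth time-independent tangential field $\mathbf g$, and a stationary weak solution $(\bar\rho,\bar{\mathbf u})$ of (1), (2) with the following properties:*

1. *The pair is smooth in $\overline\Omega\setminus\{0\}$, and $\rho_*\le\bar\rho\le\rho^*$. The norm $\|\bar{\mathbf u}\|_{W^{1,p}}$ can be taken arbitrarily small.*
2. *Problem (1), (2) with initial state $(\bar\rho,\bar{\mathbf u})$ has a finite energy weak solution that differs from the stationary one on every interval $(0,t)$.*

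*Consequently, this problem has a continuum of finite energy weak solutions.*

*Proof.* Fix $\Lambda$ and $\varepsilon$ as in Proposition 2, with $\sigma p<2$. Take the solution of Theorem 1 for small $\iota\ge0$. The rescaling of Section 2.1 gives the case $\iota=1$ and the smallness in assertion 1. For $\iota=0$, the same rescaling by any small factor gives the smallness.

For large $N$, use (W1) with $\mathbf G=\bar{\mathbf u}$ to obtain a solution with initial velocity $\bar{\mathbf u}$ and initial viscosity

$$\bar\mu+4B\varepsilon^2\operatorname{Re}e(x/\varepsilon^N).$$

We return to the original labels, in which ring $n$ has size $\varepsilon^n$. The perturbation is assigned to ring $N$. Let $m_n$ be the difference between the transported piece $\mu_n$ and $\bar\mu_n$.

**Step 1: a priori bound.** Subtract the stationary equation, tested with $\mathbf v=\mathbf u-\bar{\mathbf u}$, from (6). The additional terms are

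$$2m\,\mathbf D(\bar{\mathbf u}):\mathbf D(\mathbf v),\qquad\iota\rho(\mathbf v\cdot\nabla\bar{\mathbf u})\cdot\mathbf v,\qquad\iota(\rho-\bar\rho)(\bar{\mathbf u}\cdot\nabla\bar{\mathbf u})\cdot\mathbf v.$$

We have $|\rho-\bar\rho|\le C|m|$, and $\iota$ is small. By (21) and the inequalities of Korn and Hardy,

$$\int_0^t\|\nabla\mathbf v\|_{L^2}^2\le C\int_0^t\big\||x|^{-\sigma}m\big\|_{L^2}^2.$$

The transport equation and Hardy's inequality give

$$\|m(t)\|_{L^2}\le\|m(0)\|_{L^2}+C\int_0^t\|\nabla\mathbf v\|_{L^2}.$$

Also $\||x|^{-\sigma}m\|_{L^2}\le C\Lambda^n(\varepsilon^n+\|m\|_{L^2})$. For $n\le N$ and $t\le\Lambda^{-n}(T_*+T)$, Gronwall's lemma yields

$$\|m(t)\|_{L^2}\le C'\varepsilon^n,\qquad\int_0^t\|\nabla\mathbf v\|_{L^2}^2\le C'\Lambda^n\varepsilon^{2n},\tag{32}$$

with $C'$ independent of $n$ and $N$.

**Step 2: induction over the rings.** We say that $(\mathrm H_n)$ holds if there is $t_n\le T_*\Lambda^{-n}$ such that

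$$\Big\|\sum_{j>n}m_j(t)\Big\|_{L^1}\le\varepsilon^{2n+2}e^{\gamma\Lambda^n(t-t_n)}\ \ (t\le t_n),\qquad\Big|\int m_n(t_n,\varepsilon^ny)\,\omega(y)\,dy\Big|\ge B\varepsilon^2.$$

Statement $(\mathrm H_N)$ holds with $t_N=0$, and we always make this choice of $t_N$. We claim that there is $n_0$, independent of $N$, such that $(\mathrm H_n)$ implies $(\mathrm H_{n-1})$ whenever $n_0<n\le N$.

Suppose this fails along a sequence with $n\to\infty$. Rescale lengths by $\varepsilon^n$, times by $\Lambda^{-n}$, and velocities by $\Lambda^n\varepsilon^n$. The coefficient of inertia becomes $\iota\Lambda^n\varepsilon^{2n}$, which tends to zero. By (21) and (22), a subsequence of the backgrounds converges to a background as in Section 5.2.

By (32), the rescaled $\nabla\mathbf v$ is bounded in $L^2_tL^2_x$, and the rescaled $m$ is bounded in $L^\infty_tL^2_x$. Hardy's inequality controls $\mathbf v$ locally, so the inertial terms tend to zero in distributions.

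Pass to a subsequence on which $N-n$ is constant or tends to infinity. By (W2), each outer piece and the core converge in $C_tL^1$, and $\mu$ converges in $C_tL^1_{\rm loc}$. We can therefore pass to the limit in $\mu\mathbf D(\mathbf u)$.

The limit satisfies the hypotheses of Proposition 2, with $t_0=\lim\Lambda^nt_n$. The inequalities (27) have a strict margin, so they persist for large $n$. They give $(\mathrm H_{n-1})$ with $t_{n-1}=\Lambda^{-n}t_1$, since $(T_*+T)/\Lambda=T_*$. This contradiction proves the claim.

**Step 3: removing the perturbation.** Let $N\to\infty$. The initial densities converge to $\bar\rho$. By (W1) and (W2), a subsequence converges to a finite energy weak solution with initial state $(\bar\rho,\bar{\mathbf u})$. For every $n\ge n_0$, this solution satisfies $m_n(t_n)\ne0$ at some time $t_n\le T_*\Lambda^{-n}$.

If $\mathbf u=\bar{\mathbf u}$ on an interval $(0,t)$, uniqueness for the transport equation would force every $m_n$ to vanish there. This is impossible, which proves assertion 2.

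Finally, we may keep the flow stationary until an arbitrary time and then follow this solution. Different waiting times give different solutions. ∎

**Corollary 1.** *Assume (3). The conclusions of Theorem 2 also hold with $\mathbf g=0$, for a suitable time-independent force $\mathbf f\in C_c^\infty(\Omega\setminus\{0\})$ on the right-hand side of the momentum equation, with its work included in (6).*

*Proof.* Between $A_*$ and $\Gamma$ the density is constant and $\bar\psi$ is smooth. Modify $\bar\psi$ there so that it is constant near $\Gamma$. The modified pair is stationary for a force of the stated kind. This force cancels in Step 1 above, and it is absent from the rescaled limits in Step 2. ∎

## 6. Conclusions

For every viscosity law satisfying (3), we have constructed a stationary Frolov flow whose velocity is not Lipschitz at one point. This flow does not determine its own future among finite energy weak solutions, with or without inertia. The only driving is a smooth steady wall velocity, or alternatively a smooth steady force. The control-to-state relation of the unsteady problem can therefore be multivalued even at a smooth, small, time-independent control.

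The proof needs a substantial viscosity contrast for the amplifier in Lemma 3, and it needs a singular initial state. It does not decide uniqueness for small contrast, for smooth initial data, or for a fluid with fixed walls and no force.

## Appendix A

**Table A1.** Main notation.

| Symbol | Meaning |
|---|---|
| $E,\ \mathcal G$ | strain operator on stream functions and its Green operator |
| $\kappa$ | ratio of strain to rotation outside a ring |
| $\mathsf t,\ \mathsf g$ | strain factor and rotation gain of a profile |
| $\mathsf A_l,\ \mathsf T$ | averaged operator on mode $l$ and transfer function |
| $\psi_*,\ \mu_*$ | model ring |
| $\lambda,\ \gamma,\ \beta$ | leading eigenvalue, growth rate and coupling constant |
| $\varepsilon,\ \Lambda$ | ratios of sizes and of rotation rates of consecutive rings |
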